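# Minimax Optimality of Bernstein Approximation for Joint Chance Constraints with Independent Bounded Perturbations at Small Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $m$ linear inequalities which must hold jointly with probability $1-\alpha$. The perturbations are independent, take values in $[-1,1]$, and have zero means and variances at least $v\in(0,1)$. Following Nemirovski and Shapiro, we measure the conservatism of an approximation by inflation of the noise level, and we take the worst case over distributions and dimensions. Their bound for Bernstein approximation of one inequality grows like $\sqrt{\log(1/\alpha)}$. We show that, for $v$ bounded away from 1, there is $\varepsilon>0$ such that the conservatism is exactly $(1-2\alpha)/(v-2\alpha)$ whenever $\alpha<\min\{\varepsilon,v/2\}$ and $m\le\alpha^{-\varepsilon}$. In this range, if $m\ge2$, no convex conservative approximation, tractable or not, has a better worst case. For fixed $v$ and $\alpha\to0$, Bernstein approximation is optimal within a factor $1+o(1)$ uniformly over all $m\ge2$. A single inequality behaves differently. For $v\le1/3$, the least conservatism of a convex approximation tends to $1+\frac{1-v}{v(1+v)}$, which is below the limit $1/v$ shared by the Bernstein and CVaR approximations. The smallness thresholds are not made explicit.

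**Key words:** chance constraints, convex approximation, Bernstein approximation, conservatism, Conditional Value at Risk, large deviations.

## 1 Introduction

Consider the chance constraint

$$\mathrm{Prob}\Big\{z_{i0}+\sum_{j=1}^d\xi_jz_{ij}\le0,\ i=1,\dots,m\Big\}\ge1-\alpha\tag{1.1}$$

on a coefficient matrix $Z=[z_{ij}]$, which in applications depends affinely on the decision vector. The $\xi_j$ are independent. Their distributions belong to the class $\mathcal P_v$ of distributions on $[-1,1]$ with zero mean and variance at least $v$.

The feasible set of (1.1) may be nonconvex, so it is often replaced by a convex subset. Nemirovski and Shapiro [7], extending work of Pintér [8], proposed the *Bernstein approximation*. It gives each row the risk $\alpha/m$ and applies an optimized exponential bound to that row. A tighter approximation, which is harder to compute, uses Conditional Value at Risk (CVaR) [9] in place of the exponential bound.

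Section 3.1 of [7] asks how much is lost. An approximation has conservatism $\rho$ if it accepts every $Z$ which stays feasible when the noise is multiplied by $\rho$. For $m=1$ and $\alpha<v/(48\log(4/v))$, Proposition 3.1 of [7] bounds the conservatism of Bernstein approximation by

$$1+\frac{96}{v}\sqrt{\log(4/v)\,\log(1.02/\alpha)}.\tag{1.2}$$

This leaves two questions. What is the true value, and could a different convex approximation do better?

Several lines of work are related. Quantiles of sums of independent variables are known up to constant factors [5, 6]. Brazitikos and Chasapis [2] compare exponential bounds with true tails for log-concave distributions. Deo and Murthy [4] study the loss of CVaR and Bonferroni approximations as $\alpha\to0$ for a fixed distribution with a regular density. For joint constraints, one can try to reduce the loss by scaling the rows [3] or by optimizing their individual risks, which is NP-hard in a distributionally robust setting [10]. To our knowledge, neither the exact worst-case conservatism over $\mathcal P_v$ nor the optimum over all convex approximations has been determined.

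In this paper we show that, for $v<1$, sufficiently small $\alpha$, and $m$ at most a small power of $1/\alpha$, the worst-case conservatism of Bernstein approximation is exactly

$$\frac{1-2\alpha}{v-2\alpha}.\tag{1.3}$$

If $m\ge2$, this is also the optimum over *all* convex conservative approximations. Thus neither CVaR, nor another allocation of risk, nor any other convex construction improves the worst case at all. For arbitrary $m\ge2$ the same optimality holds asymptotically. For $m=1$ an improvement exists when $v\le1/3$, and we find its exact asymptotic size.

For example, let $v=1/3$, the variance of the uniform distribution. The bound (1.2) exceeds 1000 for $\alpha\le10^{-3}$ and tends to infinity as $\alpha\to0$. The true value tends to 3. The best convex approximation achieves $5/2$ in the limit for one inequality, and 3 for any fixed larger number of inequalities.

These are minimax statements. The extremal distributions depend on $\alpha$, and better approximations may exist for a particular distribution. As in [7, section 3.1], we approximate the constraint itself, without reference to an objective function.

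Section 2 contains definitions and tail estimates, and section 3 contains the lower bounds. Section 4 proves (1.3). Sections 5 and 6 treat arbitrary $m\ge2$ and $m=1$, respectively. Two technical lemmas are proved in the Appendix.

## 2 Conservatism and tail estimates

For $\rho\ge1$, let $\mathcal Z_\rho$ be the set of matrices $Z$ which have all $z_{i0}\le0$ and satisfy (1.1) with $\xi$ replaced by $\rho\xi$. A *convex conservative approximation* is any convex set $\mathcal C\subset\mathcal Z_1$. It may depend arbitrarily on $m$, $\alpha$ and the distribution of $\xi$. Its *conservatism* is $\inf\{\rho\ge1:\mathcal Z_\rho\subset\mathcal C\}$.

Let $\mathrm{Bern}_m(v,\alpha)$ be the supremum of the conservatism of Bernstein approximation over all $d$ and all marginals in $\mathcal P_v$. Let $\mathrm{Conv}_m(v,\alpha)$ be the same supremum of the infimum of conservatism over all $\mathcal C$. Then $\mathrm{Conv}_m\le\mathrm{Bern}_m$. Throughout,

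$$L:=\log(1/\alpha),\qquad M:=\log(m/\alpha).$$

For a bounded random variable $S$ with zero mean, put $\Lambda_S(t)=\log\mathbb E e^{tS}$. For $\ell>0$ define

$$\begin{aligned}
q_S(\ell)&=\min\{s:\mathrm{Prob}\{S>s\}\le e^{-\ell}\},\\
c_S(\ell)&=\min_s\big\{s+e^{\ell}\,\mathbb E[S-s]_+\big\},\\
b_S(\ell)&=\inf_{t>0}\ (\Lambda_S(t)+\ell)/t .
\end{aligned}$$

These are the quantile, the CVaR and the Bernstein bound at risk $e^{-\ell}$. They satisfy $q_S\le c_S\le b_S$.

A *$v$-sum* is a variable $S=\sum_jz_j\xi_j$ with independent $\xi_j$ whose distributions lie in $\mathcal P_v$. Its *Rademacher counterpart* is $R=\sum_jz_jr_j$, where the $r_j$ are independent uniform signs. We write $\|z\|$ for the Euclidean norm.

With $S_i=\sum_j z_{ij}\xi_j$, Bernstein approximation reads $z_{i0}+b_{S_i}(M)\le0$ for all $i$. Every $Z\in\mathcal Z_\rho$ satisfies $z_{i0}+\rho q_{S_i}(L)\le0$. Hence, for $\rho\ge1$,

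$$b_S(M)\le\rho\,q_S(L)\ \text{ for all $v$-sums }S\quad\Longrightarrow\quad\mathrm{Bern}_m(v,\alpha)\le\rho.\tag{2.1}$$

We use the following standard facts freely.

- One has $\mathrm{Prob}\{S\ge q_S(\ell)\}\ge e^{-\ell}$. If $\mathrm{Prob}\{S\ge s\}\ge e^{-\ell}$, then $s\le b_S(\ell)$.
- For independent $X,Y$, one has $q_{X+Y}(\ell+\ell')\ge q_X(\ell)+q_Y(\ell')$.
- The function $b_S$ is nonnegative, nondecreasing and concave. Thus it is subadditive, and $b_S(\lambda\ell)\le\lambda b_S(\ell)$ for $\lambda\ge1$.
- One has $c_S(\ell)=\max\{\mathbb E[fS]:0\le f\le e^\ell,\ \mathbb Ef=1\}$. The minimum defining $c_S(\ell)$ is attained at $s=q_S(\ell)$.

Substituting $s=q_S(\ell)$ in the definition of $c_S(\ell')$ gives

$$c_S(\ell')\le q_S(\ell)+e^{\ell'-\ell}\big(b_S(\ell)-q_S(\ell)\big).\tag{2.2}$$

We abbreviate $D(S):=c_S(\log2)=\min_s\mathbb E|S-s|$.

If $X$ has distribution in $\mathcal P_v$, then $v\le\mathbb E[(1+X)X]$ and $0\le1+X\le2$. Therefore

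$$v-x\le2\,\mathbb E[X-x]_+\quad(x\in\mathbb R),\qquad\text{and so}\qquad q_X(\ell)\ge v-4e^{-\ell}.\tag{2.3}$$

**Lemma 2.1** *For every $v$-sum, $v\,c_R\le c_S\le b_S\le b_R$ and $D(S)\ge v\|z\|/2$.*

**Proof.** Let $P_j$ be the distribution of $\xi_j$ and $\sigma_j^2$ its variance. Independently for each $j$, draw $r_j$ and then draw $\xi_j$ from $(1+vr_jx/\sigma_j^2)P_j(dx)$. This preserves the distribution of $\xi$ and gives $\mathbb E[S\mid r]=vR$. Jensen's inequality yields $c_S\ge vc_R$. Next, $\mathbb Ee^{t\xi_j}\le\cosh t$ gives $b_S\le b_R$. Finally, $D(R)=\mathbb E|R|\ge\|z\|/2$ by Khinchin's inequality. ■

The next lemma is proved in the Appendix. The proof combines exponential tilting with a Shapley–Folkman argument of the kind used in [1] to bound duality gaps.

**Lemma 2.2** *For every $\eta\in(0,1)$ and all $\ell$ above a threshold depending only on $\eta$, the following holds. If $S=\sum_jX_j$ with independent zero mean terms $|X_j|\le|z_j|$, then for some $j$*

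$$(1-\eta)\,b_S(\ell)\le q_{S-X_j}(\ell)+|z_j|+\eta\|z\|.$$

**Corollary 2.1** *(i) For $\eta\in(0,1)$ and all $\ell$ above a threshold depending only on $\eta$, every $v$-sum satisfies*

$$(1-\eta)\,b_S(\ell)\le q_S(\ell)+(1-v)\|z\|_\infty+\eta\|z\|.\tag{2.4}$$

*(ii) For $0<v'<v$ and all $\ell$ above a threshold depending only on $v,v'$, every $v$-sum satisfies*

$$q_S(\ell)\ge v'\,b_R(\ell)\ge v'\|z\|/2.\tag{2.5}$$

**Proof.** (i) Put $A=\log(8/\eta)$ and apply Lemma 2.2 with $\eta/2$ at level $\ell-A$. By (2.3),

$$q_S(\ell)\ge q_{S-X_j}(\ell-A)+(v-\eta/2)|z_j|.$$

Moreover, $b_S(\ell-A)\ge(1-\eta/2)b_S(\ell)$ for large $\ell$. These estimates give (2.4).

(ii) We have $b_R(\ell)\ge D(R)\ge\|z\|/2$ for $\ell\ge\log2$. So (i), applied to the 1-sum $R$, gives $q_R\ge(1-3\eta)b_R$ at large levels. Put $\ell'=(1-\eta)\ell$ and $\theta=e^{-\eta\ell}$. By (2.2) and Lemma 2.1,

$$(1-\theta)q_S(\ell)+\theta b_R(\ell)\ge c_S(\ell')\ge v\,q_R(\ell')\ge v(1-4\eta)b_R(\ell).$$

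Choose $\eta$ small and then $\ell$ large. ■

## 3 How conservative must a convex approximation be?

Let $0<v<1$ and $0<\alpha<v/2$, and put

$$a:=\frac{v-2\alpha}{1-2\alpha}\in(0,v).$$

Let $\xi^*$ take the values $1,\ a,\ -1$ with probabilities

$$\alpha,\qquad\frac{1-2\alpha}{1+a},\qquad\frac{a+\alpha-a\alpha}{1+a}.$$

Then $\mathbb E\xi^*=0$ and $\mathbb E(\xi^*)^2=2\alpha+(1-2\alpha)a=v$. Also,

$$q_{\xi^*}(L)=a,\qquad c_{\xi^*}(L)=b_{\xi^*}(L)=1.\tag{3.1}$$

**Lemma 3.1** *Let $m\ge2$ and $\alpha\le1/2$. Let $S$ be a $v$-sum, and let $x\ge0$ and $x'$ satisfy $\mathrm{Prob}\{S>x\}\le\alpha$ and $\mathrm{Prob}\{S\ge x'\}\ge2\alpha/m$. Take $m$ independent copies of the variables in $S$ as perturbations. If $\mathcal Z_\rho\subset\mathcal C\subset\mathcal Z_1$ with $\mathcal C$ convex, then $\rho x\ge x'$.*

**Proof.** Let $S_1,\dots,S_m$ be the copies of $S$. Let $Z^i$ have the expression $-\rho x+S_i$ in row $i$ and zeros in all other rows. Each $Z^i$ lies in $\mathcal Z_\rho$, so their average lies in $\mathcal Z_1$. This means that $\mathrm{Prob}\{\max_iS_i>\rho x\}\le\alpha$. If $\rho x<x'$, however, this probability is at least

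$$1-(1-2\alpha/m)^m\ge1-e^{-2\alpha}>\alpha.\qquad■$$

**Theorem 3.1** *Let $0<v<1$ and $0<\alpha<v/2$. Then $\mathrm{Bern}_1(v,\alpha)\ge1/a$, and*

$$\mathrm{Conv}_m(v,\alpha)\ge\frac{1-2\alpha}{v-2\alpha}\quad(m\ge2),\qquad
\mathrm{Conv}_1(v,\alpha)\ge1+\frac{1-v}{(1+v)(v-2\alpha)}.$$

**Proof.** The first bound follows from (3.1). The second is Lemma 3.1 with $S=\xi^*$, $x=a$ and $x'=1$.

For the third, take independent $\zeta_1,\dots,\zeta_N$, also independent of $\xi^*$. Each equals 1 with probability $v/(1+v)$ and $-v$ otherwise, so it has mean zero and variance $v$. Put

$$\lambda=\frac{1-a}{1+v},\qquad Y=\frac\lambda N\sum_{j=1}^N\zeta_j,\qquad s=a+\lambda=1-\lambda v.$$

Whenever $\xi^*=1$ we have $\xi^*+Y\ge s$. The same holds when $\xi^*=a$ and all $\zeta_j=1$. Hence $\mathrm{Prob}\{\xi^*+Y\ge s\}>\alpha$ for every $N$.

Given $\delta>0$, choose $N$ so that $\mathrm{Prob}\{Y>\delta\}\le\alpha$. The rows $-\rho a+\xi^*$ and $-\rho\delta+Y$ both lie in $\mathcal Z_\rho$. Their midpoint lies in $\mathcal Z_1$ only if $\rho(a+\delta)\ge s$. Letting $\delta\to0$ gives $\mathrm{Conv}_1\ge1+\lambda/a$, which is the stated bound. ■

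**Remark 3.1** For $v/2\le\alpha<1/2$, use the same distribution with $a=0$. Its variance is $2\alpha\ge v$, and the proof gives $\mathrm{Conv}_m(v,\alpha)=\infty$ for every $m$. So the condition $\alpha<v/2$ cannot be relaxed.

## 4 Exact conservatism of Bernstein approximation

**Theorem 4.1** *For every $\bar v\in(0,1)$ there is $\varepsilon>0$ with the following property. If $0<v\le\bar v$, $0<\alpha<\min\{\varepsilon,v/2\}$ and $1\le m\le\alpha^{-\varepsilon}$, then*

$$\mathrm{Bern}_m(v,\alpha)=\frac{1-2\alpha}{v-2\alpha}.$$

*If in addition $m\ge2$, then $\mathrm{Conv}_m(v,\alpha)$ has the same value.*

The threshold $\varepsilon$ does not deteriorate as $v\to0$. For sufficiently small $v$, the theorem therefore covers the whole range $\alpha<v/2$.

**Proof.** By Theorem 3.1 and (2.1), it suffices to prove $q_S(L)\ge a\,b_S(M)$ for all $v$-sums. We first show that a counterexample must be close to a single variable. We then show that the remaining terms raise the quantile by almost as much as they raise the Bernstein bound.

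Below, $C$ denotes constants depending only on $\bar v$, and $\tau=(1-\bar v)/3$. We take $\eta>0$ small in terms of $\bar v$, assume $M\le(1+\eta)L$, and take $L$ large in terms of $\eta$ and $\bar v$. These choices determine $\varepsilon$.

Normalize $\|z\|_\infty=1$. Write $S=X+Y$, where $X$ is a term with coefficient $\pm1$ and $Y$ is the sum of the others, with coefficient vector $y$. Put $B=b_S(M)$ and $s=q_S(L)$. Suppose that

$$s<aB.\tag{4.1}$$

**$1^0$. The remainder $Y$ is small.** By (2.2) and (4.1),

$$D(S)\le(1-2\alpha)s+2\alpha B<vB.\tag{4.2}$$

Lemma 2.1 gives $\|z\|<2B$. Since $b_S(L)\ge B/(1+\eta)$, inequality (2.4) now gives

$$(1-2\eta)B\le vB+(1-v)+2\eta B.$$

Thus $B\le1+C\eta$.

The dual formula for $D(Y)$ provides a function $h$ of $Y$ with $|h|\le1$, $\mathbb Eh=0$ and $\mathbb E[hY]=D(Y)$. The variable

$$f=1+X+(1-|X|)h$$

takes values in $[0,2]$ and has mean 1. With $\sigma^2=\mathbb EX^2\ge v$, it follows that

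$$vB>D(S)\ge\mathbb E[fS]\ge\sigma^2+(1-\sigma)\,v\|y\|/2.$$

In particular, $B>1$ and $\sigma^2<vB\le(1+\bar v)/2$. Setting $\delta=B-1$, we obtain

$$0<\delta\le C\eta,\qquad\|y\|\le C\delta.\tag{4.3}$$

For small $\eta$ we have $\delta\le\tau$, and hence $s<\bar v+\delta\le1-2\tau$.

**$2^0$. The excess $\delta$ comes from $Y$.** For $w>0$, independence gives

$$\mathrm{Prob}\{X>s+w\}\,\mathrm{Prob}\{Y\ge-w\}\le\alpha.$$

By Cantelli's inequality, the second factor is at least $w^2/(w^2+\|y\|^2)$. Thus

$$\mathrm{Prob}\{X>s+w\}\le\alpha\,(1+C\delta^2/w^2).\tag{4.4}$$

Taking $w=\tau$ gives $\mathrm{Prob}\{X>1-\tau\}\le2\alpha$. Hence $\mathbb Ee^{tX}\le3\alpha e^t$ for $t\ge L/\tau$. For these $t$,

$$\delta\le\frac{\Lambda_Y(t)+M-L+\log3}{t}\le\frac{\Lambda_Y(t)+2\eta L}{t}.$$

Put $\ell=\max\{2\eta,\delta/\tau\}L\le C\eta L$. For $t<L/\tau$ we have $\ell/t\ge\delta$. The two ranges of $t$ together give

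$$b_Y(\ell)\ge\delta.\tag{4.5}$$

**$3^0$. The remainder nearly reaches $\delta$ with probability at least $\sqrt\alpha$.** Put $u=[q_Y(L/2)]_+$ and $b=b_Y(L/2)\ge\delta$. By (2.4), with its parameter equal to $1/2$, and by (4.3),

$$b\le2u+C\delta.$$

Let $t=L/(8b)$. In the infimum defining $b$, arguments $t'\le2t$ give values at least $2b$. For $t'>2t$ we have $\Lambda_Y(t')/t'\ge\Lambda_Y(2t)/(2t)$. Therefore $\Lambda_Y(2t)\le2tb=L/4$. By the Cauchy–Schwarz inequality,

$$\mathbb Ee^{tY}\le e^{tu}+\big(e^{L/4}\,\mathrm{Prob}\{Y>u\}\big)^{1/2}\le2e^{tu}.$$

Together with (4.5), this gives

$$\delta\le u+\frac{\ell+\log2}{t}\le u+C\eta(u+\delta).$$

For small $\eta$, it follows that $u\ge(1-\tau)\delta>0$. Hence

$$\mathrm{Prob}\{Y\ge(1-\tau)\delta\}\ge\sqrt\alpha.\tag{4.6}$$

**$4^0$. The contradiction.** Put $x=s-(1-\tau)\delta$. Since $\mathrm{Prob}\{S>s\}\le\alpha$, independence and (4.6) give $\mathrm{Prob}\{X>x\}\le\sqrt\alpha$. Use this bound on $[x,s+\delta]$ and use (4.4) on $[s+\delta,1]$. We get

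$$\mathbb E[X-x]_+=\int_x^1\mathrm{Prob}\{X>r\}\,dr\le\alpha(1-x)+C\delta\sqrt\alpha.$$

By (2.3), $v-x\le2\alpha(1-x)+C\delta\sqrt\alpha$, and so $x\ge a-C\delta\sqrt\alpha$. For large $L$,

$$s\ge a+(1-\tau-C\sqrt\alpha)\delta\ge a+\bar v\delta>aB.$$

This contradicts (4.1). ■

**Remark 4.1** Replacing $b_{S_i}(M)$ by $c_{S_i}(M)$ gives the row-wise CVaR approximation, which contains the Bernstein set. By (3.1) and Theorem 3.1, its worst-case conservatism in the range of Theorem 4.1 is also (1.3).

**Remark 4.2** The upper bound extends to the ambiguous constraints of [7, section 6] when all admissible marginals lie in $\mathcal P_v$. Indeed, $\mathcal Z_\rho$ is then the intersection of the corresponding sets over the admissible distributions. By [7, Lemma 6.1], the same is true of the Bernstein set. Single distributions already supply the lower bounds.

## 5 The case of many constraints

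For larger $m$ we do not have a formula for the optimum, but Bernstein approximation still attains it asymptotically.

**Theorem 5.1** *For every fixed $v\in(0,1)$,*

$$\lim_{\alpha\to0}\ \sup_{m\ge2}\ \frac{\mathrm{Bern}_m(v,\alpha)}{\mathrm{Conv}_m(v,\alpha)}=1.$$

The idea is to turn any bad example for Bernstein approximation into a bad example for all convex approximations. Quantiles can jump when the risk changes by a constant factor. The following lemma, proved in the Appendix, compensates for this by modifying the distribution.

**Lemma 5.1** *Let $v,\eta\in(0,1)$ and $A>0$. There are $A'$ and $L_0$, depending only on $v,\eta,A$, with the following property. For every $v$-sum $Y$ with coefficient norm at most 1, there is a $v$-sum $Y'$ such that*

$$q_{Y'}(L)\le(1+\eta)\,q_Y(L-A)+\eta\quad(L\ge L_0),\qquad
q_{Y'}(\ell+A')\ge q_Y(\ell)-\eta\quad(\ell>0).$$

**Proof of Theorem 5.1.** Fix $\eta\in(0,1)$. All lower bounds on $L$ below depend only on $v$ and $\eta$. Put $\rho=\mathrm{Conv}_m(v,\alpha)$. By (2.1) and (2.5), $\mathrm{Bern}_m$ is finite for large $L$, and hence so is $\rho$. By Theorem 3.1, $\rho\ge1/v$. Lemma 3.1 shows that every $v$-sum $Y'$ satisfies

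$$q_{Y'}(M-\log2)\le\rho\,q_{Y'}(L).\tag{5.1}$$

Choose $A$ with $4e^{-A}\le\eta v$, and let $A'$ be given by Lemma 5.1. Take a $v$-sum $S$ with $\|z\|=1$. By (2.5), $s:=q_S(L)\ge v/4$.

Apply Lemma 2.2 at level $M'=M-A'-\log2\ge(1-\eta)M$. It gives a decomposition $S=X+Y$, with $X=z_j\xi_j$, such that

$$(1-\eta)^2b_S(M)\le q_Y(M')+|z_j|+\eta.$$

Lemma 5.1 and (5.1) give

$$q_Y(M')\le\rho\big[(1+\eta)q_Y(L-A)+\eta\big]+\eta.$$

By (2.3), $|z_j|\le\rho v|z_j|\le\rho\,q_X(A)/(1-\eta)$. Finally, $q_X(A)$ and $q_Y(L-A)$ are nonnegative, and their sum is at most $s$. Combining these estimates,

$$(1-\eta)^2b_S(M)\le\rho\Big[\frac s{1-\eta}+3\eta\Big]\le\rho s\Big[\frac1{1-\eta}+\frac{12\eta}v\Big].$$

Since $\eta$ is arbitrary, (2.1) completes the proof. ■

## 6 The case of a single constraint

For one inequality, CVaR is the best approximation obtainable from the generating functions of [7, section 2]. It need not be the best convex approximation, and for $v\le1/3$ we can determine the asymptotic optimum.

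**Theorem 6.1** *For every fixed $v\in(0,1/3]$,*

$$\lim_{\alpha\to0}\mathrm{Conv}_1(v,\alpha)=\frac{1+v^2}{v(1+v)}=1+\frac{1-v}{v(1+v)}.$$

**Proof.** The lower bound is in Theorem 3.1. We construct a matching approximation. All $o(\cdot)$ terms refer to $\alpha\to0$ and are uniform in the dimension, the distributions and the coefficients.

Put $\ell_0=\sqrt L$. By Corollary 2.1 there is $v'=v-o(1)$, $v'<v$, such that (2.5) holds for all $\ell\ge\ell_0$. For $S=\sum_jz_j\xi_j$, define

$$g(z)=\max\Big\{c_S(L-\ell_0),\ \max_j\frac{v'\big(|z_j|+q_{z_j\xi_j}(L)\big)}{1+v'}\Big\}.$$

CVaR is convex in $z$. Each of the other entries is a nonnegative, positively homogeneous function of one real variable, and is therefore convex. So $g$ is convex. With $\kappa=(1+v^2)/(1+v)$, we shall prove

$$(1-o(1))\,g(z)\le q_S(L)\le(\kappa/v+o(1))\,g(z).\tag{6.1}$$

The constraint $z_0+(\kappa/v+o(1))g(z)\le0$ is then convex and conservative, and it has the required conservatism.

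**$1^0$. The left inequality.** By (2.2), (2.5) and Lemma 2.1,

$$c_S(L-\ell_0)\le(1+e^{-\ell_0}/v')\,q_S(L).$$

It remains to bound the entry of $g$ for a given $j$. Normalize $|z_j|=1$ and write $S=X+Y$ with $X=z_j\xi_j$.

For all $t\ge0$,

$$\mathrm{Prob}\{Y\ge v't\}\ge e^{-\ell_0}\,\mathrm{Prob}\{Y\le-t\}.\tag{6.2}$$

Indeed, suppose the probability on the right is $e^{-\ell}>0$, and let $R$ be the Rademacher counterpart of $Y$. Then $t\le b_R(\ell+\ell_0)\le q_Y(\ell+\ell_0)/v'$, which gives (6.2).

By (2.5), $x:=q_X(L)\ge q_X(\ell_0)\ge v'$. Put

$$t=\frac{x-v'}{1+v'},\qquad w=x-t=v'+v't=\frac{v'(1+x)}{1+v'}.$$

For $\delta>0$, let $\alpha'=\min\{\mathrm{Prob}\{X>x-\delta\},2\alpha\}$, so that $\alpha'>\alpha$. Conditioning on $Y$ gives

$$\begin{aligned}
\mathrm{Prob}\{S>w-\delta\}&\ge\alpha'\,\mathrm{Prob}\{-t\le Y<v't\}+e^{-\ell_0}\,\mathrm{Prob}\{Y\ge v't\}\\
&=\alpha'-\alpha'\,\mathrm{Prob}\{Y<-t\}+(e^{-\ell_0}-\alpha')\,\mathrm{Prob}\{Y\ge v't\}.
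\end{aligned}$$

For large $L$ we have $(e^{-\ell_0}-2\alpha)e^{-\ell_0}\ge2\alpha$. By (6.2), the last expression is then at least $\alpha'$. Thus $q_S(L)\ge w$, as required.

**$2^0$. An upper bound on the quantile.** Now normalize $\|z\|_\infty=1$, and let $X$ be a term with coefficient $\pm1$. Define $Y$, $R$ and $x$ as above, and put $p=b_R(L+\ell_0)$. We claim that

$$q_S(L)\le s:=\max\Big\{x+p,\ \frac{1+v'(x+p)}{1+v'}\Big\}.\tag{6.3}$$

Let $t=[1-s]_+$, so that $s-x\ge p+t/v'$. Split according to whether $X>x$. Since $X\le1$,

$$\mathrm{Prob}\{S>s\}\le\alpha\,\mathrm{Prob}\{Y>-t\}+\mathrm{Prob}\{Y>p+t/v'\}.$$

If the last probability is zero, (6.3) follows. Otherwise write it as $e^{-\ell}$. By the choice of $p$ we have $\ell\ge L+\ell_0$, and

$$p+t/v'\le b_R(\ell)\le p+b_R(\ell-L).$$

Applying (2.5) to $-Y$ gives $t\le q_{-Y}(\ell-L)$. Hence $\mathrm{Prob}\{Y\le-t\}\ge e^{L-\ell}$, and

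$$\mathrm{Prob}\{S>s\}\le\alpha(1-e^{L-\ell})+e^{-\ell}=\alpha.$$

This proves (6.3).

**$3^0$. The right inequality.** The definition of $g=g(z)$ and (2.5) give

$$g\ge q_X(\ell_0)+q_Y(L-2\ell_0)\ge v'\big(1+b_R(L-2\ell_0)\big),\qquad g\ge\frac{v'(1+x)}{1+v'}.$$

Define $u\ge0$ by $\max\{g,v\}=v(1+u)$. Since $g\ge v'$, we have $v(1+u)=(1+o(1))g$. Since $p\le(1+o(1))b_R(L-2\ell_0)$, the displayed bounds imply

$$x+p\le v+(2+v)u+o(1+u).\tag{6.4}$$

Also, (2.5) gives $\|z\|\le2g/v'$. Applying (2.4) at level $L-\ell_0$, we obtain

$$q_S(L)\le b_S(L)\le g+1-v+o(g)\le1+vu+o(1+u).\tag{6.5}$$

It suffices to show that $q_S(L)\le\kappa(1+u)+o(1+u)$.

If $u\ge v$, this follows from (6.5). Indeed, $1+vu=\kappa(1+u)$ at $u=v$, and $v\le\kappa$.

If $0\le u\le v$, use (6.3) and (6.4). The inequality $v+(2+v)u\le\kappa(1+u)$ holds at $u=0$. At $u=v$ it reads $3v\le1$, which is our assumption. By linearity it holds in between. The second entry in (6.3) is at most

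$$\kappa+\frac{v(2+v)}{1+v}\,u+o(1)\le\kappa(1+u)+o(1),$$

because $2v\le1$. This proves (6.1). ■

We make no claim about the computational tractability of $g$.

**Remark 6.1** Some restriction on $v$ is necessary in Theorem 6.1. Let $v<1$ and let $\alpha$ be small. Give $\xi_1$ the distribution of $\xi^*$ constructed for the risk $(1+v)\alpha$. Let $\xi_2,\xi_3,\xi_4$ equal $v$ with probability $1/(1+v)$ and $-1$ otherwise. Put $\delta=\frac{1-v}{3(1+v)}$.

Each sum $\xi_1+3\delta\xi_i$, $i=2,3,4$, exceeds $2v/(1+v)$ with probability exactly $\alpha$. The average of the three sums is at least $1+\delta(2v-1)$ when $\xi_1=1$ and at least two of $\xi_2,\xi_3,\xi_4$ equal $v$. This event has probability greater than $\alpha$, because $1/(1+v)>1/2$. The convexity argument of section 3 gives

$$\mathrm{Conv}_1(v,\alpha)\ge1+\frac{1-v^2}{3v}.$$

For $v>\sqrt3-1$, this exceeds the expression in Theorem 6.1. We have not determined the single-constraint optimum for $1/3<v<1$.

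## Appendix

**Proof of Lemma 2.2.** We may assume that $S\not\equiv0$, $z_j\ge0$ and $\|z\|=1$. Put $\epsilon=\eta/4$, $\ell'=(1-2\epsilon)\ell$ and $b=b_S(\ell')>0$.

**$1^0$. Change of measure.** Let $P$ be the original probability measure, and let $Q$ have density $e^{tS-\Lambda_S(t)}$ with respect to it. The relative entropy of $Q$ is $K(t)=t\Lambda_S'(t)-\Lambda_S(t)$. We can choose $t>0$ so that

$$K(t)\le\ell',\qquad1/t\le b/\ell',\qquad\mathbb E_QS\ge b-\epsilon.$$

Indeed, if $K(t)=\ell'$ has a solution, then at that point $b=\Lambda_S'(t)\ge\ell'/t$. Otherwise $K<\ell'$ everywhere, and any sufficiently large $t$ works because $b\le\Lambda_S'(t)+\ell'/t$.

Under $Q$ the terms remain independent and have nonnegative means. Their relative entropies $K_j$ add up to $K(t)$. Let $H=\{j:z_j\ge\epsilon^4\}$; if this set is empty, let $H$ consist of one arbitrary index. Then $k:=|H|\le\epsilon^{-8}$. Put $T=\sum_{j\notin H}X_j$ and $\mu=\mathbb E_QT$.

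**$2^0$. The small terms.** With $h=2\epsilon^4$, we have $|\Lambda_T'''|\le h\Lambda_T''$. Integrating over $[0,t]$ gives

$$\mu\ge\Lambda_T''(t)\,\frac{1-e^{-ht}}h\ge\frac{\mathrm{Var}_QT}{h+1/t}.$$

Put $\Delta=\epsilon\mu+(h+1/t)/(4\epsilon^2)$. Then $\Delta^2\ge\mathrm{Var}_QT/\epsilon$, so $Q\{T\ge\mu-\Delta\}\ge1-\epsilon$ by Chebyshev's inequality. For any event $E$, the quantity $Q(E)\log(1/P(E))$ is at most the relative entropy plus $\log2$. Applying this to the small terms gives

$$-\log P\{T\ge\mu-\Delta\}\le\frac{\sum_{j\notin H}K_j+\log2}{1-\epsilon}.\tag{A.1}$$

For large $\ell$ we also have $\Delta\le\epsilon\,\mathbb E_QS+\epsilon+\epsilon b$.

**$3^0$. The large terms.** For $j\in H$, put $\gamma_j(x)=-\log P\{X_j\ge x\}$. Since $P\{\gamma_j(X_j)\ge u\}\le e^{-u}$, we have $\mathbb E_Pe^{(1-\epsilon)\gamma_j(X_j)}\le1/\epsilon$. The variational inequality for relative entropy gives

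$$(1-\epsilon)\,\mathbb E_Q\gamma_j(X_j)\le K_j+\log(1/\epsilon).$$

The point $\mathbb E_Q(X_j,\gamma_j(X_j))\in\mathbb R^2$ is a convex combination of finitely many points $(x,\gamma_j(x))$ with $|x|\le z_j$. Treat the weights of these $k$ combinations as variables. Maximize the total average of $x$ while keeping the total average of $\gamma_j$ fixed.

This linear program has $k+1$ equality constraints, so it has an optimal solution with at most $k+1$ positive weights. Hence there is $j_*\in H$ such that every other combination reduces to one point $x_j$. The combination $j_*$ contributes at most $z_{j_*}$ to the objective, and $\gamma_{j_*}\ge0$. Therefore

$$\sum_{j\in H\setminus\{j_*\}}x_j\ge\sum_{j\in H}\mathbb E_QX_j-z_{j_*},\qquad
\sum_{j\in H\setminus\{j_*\}}\gamma_j(x_j)\le\frac{\sum_{j\in H}K_j+k\log(1/\epsilon)}{1-\epsilon}.\tag{A.2}$$

**$4^0$. Conclusion.** By independence, (A.1) and (A.2),

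$$-\log P\{S-X_{j_*}\ge\mathbb E_QS-z_{j_*}-\Delta\}\le\frac{\ell'+\log2+\epsilon^{-8}\log(1/\epsilon)}{1-\epsilon}.$$

The right side is less than $\ell$ once $\ell$ is large in terms of $\epsilon$. Thus

$$q_{S-X_{j_*}}(\ell)+z_{j_*}\ge(1-2\epsilon)b-2\epsilon\ge(1-4\epsilon)b_S(\ell)-2\epsilon.\qquad■$$

**Proof of Lemma 5.1.** Write $Y=\sum_jy_j\xi_j$. After changing signs, we may assume $y_j\ge0$. Take $\epsilon$ small in terms of $\eta$, and put

$$H=\{j:y_j>\epsilon\},\qquad k=\lceil\epsilon^{-2}\rceil\ge|H|,\qquad\theta=\frac{e^{-A}}{2k},\qquad T=\sum_{j\notin H}y_j\xi_j.$$

Let $G$ be a large constant, to be chosen in terms of $v$ and $\epsilon$. By (2.3), we may assume that $u_j:=q_{\xi_j}(G)\ge0$.

**$1^0$. Making large values rarer.** For $j\in H$, toss independent coins. Set $\tilde\xi_j=\xi_j$ with probability $\theta$, and $\tilde\xi_j=\min\{\xi_j,u_j\}$ otherwise. Put $W=T+\sum_{j\in H}y_j\tilde\xi_j$ and $U=\sum_{j\in H}y_ju_j\ge0$. Since $W\le Y$, conditioning on the coins gives, for every $s$,

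$$\theta^k\,\mathrm{Prob}\{Y>s\}\le\mathrm{Prob}\{W>s\}\le k\theta\,\mathrm{Prob}\{Y>s\}+\mathrm{Prob}\{T+U>s\}.$$

With $A'=k\log(1/\theta)$, it follows that

$$q_W(\ell+A')\ge q_Y(\ell),\qquad q_W(L)\le\max\{q_Y(L-A),\ U+q_T(L+\log2)\}.$$

Put $L'=L-A-kG$. Then $q_Y(L-A)\ge U+q_T(L')$. For large $L$, inequality (2.4) applied to $T$ gives

$$q_T(L+\log2)\le(1+\epsilon)b_T(L')\le\frac{1+\epsilon}{1-\epsilon}\big(q_T(L')+2\epsilon\big).$$

Since $U\ge0$ and $q_Y(L-A)\ge0$ for large $L$, we conclude that

$$q_W(L)\le\frac{1+\epsilon}{1-\epsilon}\big(q_Y(L-A)+2\epsilon\big).$$

**$2^0$. Restoring the moment conditions.** The variable $\tilde\xi_j$ differs from $\xi_j$ with probability at most $e^{-G}$. So its mean $\mu_j$ and second moment $\tilde\sigma_j^2$ satisfy $|\mu_j|\le2e^{-G}$ and $\tilde\sigma_j^2\ge v-e^{-G}$. With $\tau=\epsilon/k$ and new independent uniform signs $r_j$, define

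$$\xi_j'=\frac{\tilde\xi_j+\tau(1-|\tilde\xi_j|)r_j-\mu_j}{1+|\mu_j|}.$$

This variable has zero mean and takes values in $[-1,1]$. Its variance is at least

$$\frac{\tilde\sigma_j^2+\tau^2(1-\tilde\sigma_j)^2-\mu_j^2}{(1+|\mu_j|)^2}.$$

Since $v<1$, the function $\sigma^2+\tau^2(1-\sigma)^2$ is strictly greater than $v$ on $[\sqrt v,1]$. By compactness, we can choose $G$ so large that the distribution of every $\xi_j'$ lies in $\mathcal P_v$ and

$$|\xi_j'-\tilde\xi_j|\le\tau+2|\mu_j|\le2\tau.$$

Then $Y'=T+\sum_{j\in H}y_j\xi_j'$ is a $v$-sum with $|Y'-W|\le2\epsilon$. For small $\epsilon$, the bounds on $q_W$ give both assertions. ■
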